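\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\y}{\mathbf y}
\newcommand{\uo}{\underline\omega}
\newcommand{\top}{\to_p}

\title{Spurious integration in augmented double autoregressive models with many null volatility coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the Gaussian quasi-maximum likelihood estimator of an augmented double autoregressive model whose fitted volatility order $q$ grows with the sample size $n$. Each coefficient is estimated consistently, but the sign constraints push all null coefficients in the same direction, and their errors add up. We find the order at which this ruins the fit, for every tail index $\nu$ of the data. It is $n^{1/2}$ if $\nu\ge4$ and $n^{2/\nu}$ if $2<\nu<4$, while no breakdown occurs up to $n^{1-\epsilon}$ if $\nu\le2$. Beyond the critical order the estimated intercept equals its lower bound, and a correctly specified ARCH model is spuriously estimated as integrated. For $\nu>4$ the exact transition curve is obtained. For white noise it ends at $q=\sqrt{2\pi n}$ when the lower bound is negligible. On the same scale, skewed innovations bias the limiting distribution of the conditional mean estimator.
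\end{abstract}

\section{Introduction}

The double autoregressive (DAR) model of Ling (2004, 2007) lets lagged observations drive both the conditional mean and the conditional variance. Jiang, Li and Zhu (2020) introduced its augmented version, the ADAR$(p,q)$ model
\begin{equation}\label{model}
y_t=u+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\Big(\omega+\sum_{j=1}^q\alpha_jy_{t-j}^2\Big)^{1/2},\qquad \omega>0,\quad \alpha_j\ge0,
\end{equation}
which contains Engle's ARCH model. The purpose of allowing $\alpha_j=0$ is to deal with over-parameterization: one fits a generous order and lets the data discard the superfluous lags. For fixed $q$, this practice is supported by the boundary theory of Andrews (1999), Francq and Zako\"ian (2007) and Jiang, Li and Zhu (2020). The estimator is root-$n$ consistent, its limit is the projection of a normal vector on a cone, and the conditional mean coefficients keep their normal limit. Ketz (2018) and Cavaliere et al.\ (2022) allow the positions of the zeros to be unknown, again in fixed dimension.

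None of this says how generous the order may be. The question is sharper on the boundary than in the interior. An estimated null coefficient cannot be negative, so the errors do not cancel in the persistence $\sum_j\alpha_j$. We answer the question for the Gaussian quasi-maximum likelihood estimator (GQMLE), in three steps.

First, we determine the critical exponent of $q$ for every tail index $\nu$ of $y_t$, including those of infinite-variance data. Below the critical order the whole parameter vector is consistent in $\ell_1$. Above it the estimated intercept is exactly equal to its lower bound $\uo$, with probability tending to one. For ARCH data the estimated persistence then tends to $1-\uo/Ey_t^2$, whatever its true value. Heavy tails, the main obstacle in the fixed-order theory, protect against this failure.

Second, for $\nu>4$ we solve the critical window $q/\sqrt n\to\psi$. The finite-dimensional projection is replaced by the solution of a stationary Gaussian complementarity problem on the integers. The limit of the persistence increases linearly in $\psi$ up to a constant $\psi^*$, given in terms of that solution, and is constant afterwards. Thus $q=o(\sqrt n)$ is necessary and sufficient for consistency of the intercept. The constraints are responsible, since one unconstrained scoring step restores consistency throughout the window.

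Third, we show that the conditional mean estimator is not immune to the boundary. Its normal limit is shifted by an explicit vector, which is nonzero exactly when $\psi>0$ and $E\eta_t^3\ne0$. This delimits the two-step testing procedure of Jiang, Li and Zhu (2020), which starts with standard inference on the mean.

Near-integrated volatility estimates are usually explained by neglected parameter changes (Mikosch and St\u aric\u a, 2004; Hillebrand, 2005), and Filimonov and Sornette (2015) trace apparent criticality of Hawkes processes to similar causes. Here the model is stationary and correctly specified. The closest work in spirit is that of Slawski and Hein (2013) and Meinshausen (2013), who show that sign constraints can act like an $\ell_1$ penalty in linear regression. That mechanism operates above our critical order. Their results are error bounds, and do not locate a transition or give its limit. Han, Sen and Shen (2022) study cone constraints of growing dimension in the Gaussian sequence model.

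Section 2 introduces the estimator and finds the critical order. Section 3 treats the critical window, Section 4 the conditional mean, and Section 5 the scoring step. All proofs are in the Appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A'$ for the transpose, $I(\cdot)$ for the indicator, $x_+=\max(x,0)$, and $\top$ and $\to_{\mathcal L}$ for convergence in probability and in law.

\section{Quasi-maximum likelihood estimation with a growing order}

The data follow (\ref{model}) with fixed orders $p,q_0\ge0$ and true values $\phi_0=(u_0,\phi_{10},\dots,\phi_{p0})'$, $\omega_0$ and $\alpha_{j0}$, where $\alpha_{j0}=0$ for $j>q_0$. We fit the orders $p$ and $q=q_n\ge\max(q_0,1)$. Let $\y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$, $\theta=(\phi',\omega,\alpha_1,\dots,\alpha_q)'$, $h_t(\theta)=\omega+\sum_{j\le q}\alpha_jy_{t-j}^2$ and $h_t=h_t(\theta_0)$. Given $y_{1-\max(p,q)},\dots,y_n$, the GQMLE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
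\begin{equation}\label{obj}
\sum_{t=1}^n\Big\{\log h_t(\theta)+\frac{(y_t-\phi'\y_{t-1})^2}{h_t(\theta)}\Big\}.
\end{equation}
The true and estimated persistence are $A_0=\sum_j\alpha_{j0}$ and $\hat A_n=\sum_{j\le q}\hat\alpha_j$. Put $\mu=Ey_t^2$ and $\F_t=\sigma(y_s:s\le t)$.

\begin{ass}\label{a1}
$\{y_t\}$ is strictly stationary and geometrically $\beta$-mixing. The $\eta_t$ are i.i.d.\ and $\eta_t$ is independent of $\F_{t-1}$. They have a density, mean zero, variance one and finite moments $\kappa_k=E\eta_t^k$ of all orders.
\end{ass}

\begin{ass}\label{a2}
The tail index $\nu=\sup\{k:E|y_t|^k<\infty\}$ lies in $(0,\infty]$. If $\nu\le4$, then $P(|y_t|>x)=x^{-\nu+o(1)}$ as $x\to\infty$.
\end{ass}

\begin{ass}\label{a3}
$\Theta=\Phi\times[\uo,\bar\omega]\times[0,\bar\alpha]^q$, where $\Phi$ is compact with $\phi_0$ in its interior, $0<\uo<\omega_0<\bar\omega$ and $\max_j\alpha_{j0}<\bar\alpha$. Moreover, $q\le n^{1-\epsilon}$ for some $\epsilon>0$.
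\end{ass}

Some comments are in order. Geometric mixing and power tails are the usual behaviour of these models; see Borkovec and Kl\"uppelberg (2001) for DAR(1), Basrak, Davis and Mikosch (2002) for ARCH, and Cline and Pu (2004) for higher orders. The moment condition in Assumption \ref{a1} is stronger than the fourth moment used for fixed $q$, but it concerns only the innovations. The data may have an arbitrarily small tail index. The set $\Theta$ is the one used by Jiang, Li and Zhu (2020). Their estimator also allows self-weights in (\ref{obj}); we treat only unit weights.

Define the critical exponent
\[
\zeta(\nu)=\min\{1,\max(1/2,\,2/\nu)\}.
\]

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Then,

$\mathrm{(i)}$ $\hat\phi\top\phi_0$ and $\hat\alpha_j\top\alpha_{j0}$ for each fixed $j$; if $\nu>2$, also $\hat\omega+\mu\hat A_n\top\omega_0+\mu A_0$;

$\mathrm{(ii)}$ if $q\le n^{\zeta(\nu)-\epsilon}$ for some $\epsilon>0$, then $|\hat\omega-\omega_0|+\sum_{j\le q}|\hat\alpha_j-\alpha_{j0}|\top0$;

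$\mathrm{(iii)}$ if $\nu>2$ and $q\ge n^{\zeta(\nu)+\epsilon}$ for some $\epsilon>0$, then
\[
P(\hat\omega=\uo)\to1\quad\text{and}\quad\hat A_n\top A_0+(\omega_0-\uo)/\mu .
\]
\end{thm}

For ARCH data, $\mu=\omega_0+\mu A_0$, so the limit in (iii) is $1-\uo/\mu$. In practice $\uo$ is a tiny numerical safeguard, and the fitted model looks integrated. Part (i) explains why this is easy to miss: no single lag coefficient is wrong, and the error in the intercept compensates that in the persistence. Table \ref{tab} illustrates the three regimes.

\begin{table}[h]
\centering
\caption{Gaussian ARCH(1) data with coefficient $\alpha>0$, for which $E(\alpha\eta_t^2)^{\nu/2}=1$}\label{tab}
\begin{tabular}{lll}
\hline
Coefficient & Tail index & Critical order\\
\hline
$\alpha<1/\sqrt3$ & $\nu>4$ & $\psi^*\sqrt n$ (Theorem \ref{t2})\\
$1/\sqrt3\le\alpha<1$ & $2<\nu\le4$ & $n^{2/\nu+o(1)}$\\
$1\le\alpha<3.56\ldots$ & $\nu\le2$ & none up to $n^{1-\epsilon}$\\
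\hline
\end{tabular}
\end{table}

Informally, for $\nu<4$ a null coefficient is pinned down by the largest squared observations, which have size $n^{2/\nu}$. Its estimate is therefore of order $n^{-2/\nu}$, and more lags are needed before the errors matter. For $2<\nu\le4$ we determine only the exponent of the transition. The next section gives its exact form for $\nu>4$.

\section{The critical window}

Let $\nu>4$, and put
\[
v=\mathrm{var}(y_t^2),\quad \rho_k=\mathrm{corr}(y_t^2,y_{t-k}^2),\quad \varpi=Eh_t^{-2},\quad \varsigma=\{(\kappa_4-1)/(\varpi v)\}^{1/2}.
\]
Let $(Z_j)_{j\in\mathbb Z}$ be a centred stationary Gaussian sequence with autocovariances $\rho_k$. For $\tau\ge0$, consider the complementarity problem
\begin{equation}\label{lcp}
\Lambda_j\ge0,\qquad \sum_{k\in\mathbb Z}\rho_{j-k}\Lambda_k\ge Z_j-\tau,\quad\text{with equality whenever }\Lambda_j>0 .
\end{equation}
By Lemma \ref{l6}, it has a unique square-integrable solution $\Lambda^\tau$ that is a shift-equivariant function of $Z$. The function $\mathsf m(\tau)=E\Lambda_0^\tau$ is continuous, positive and strictly decreasing to zero. Define
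\[
\psi^*=\frac{\omega_0-\uo}{\mu\,\varsigma\,\mathsf m(0)} .
\]
Let $\tau_\psi=0$ for $\psi\le\psi^*$, and let $\tau_\psi$ solve $\psi\,\mathsf m(\tau)=\psi^*\mathsf m(0)$ for $\psi^*<\psi<\infty$.

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $\nu>4$ and $q/\sqrt n\to\psi\in[0,\infty]$. Then,

$\mathrm{(i)}$ the intercept and the persistence satisfy
\[
\hat\omega\top\omega_0-(\omega_0-\uo)\min\Big(\frac\psi{\psi^*},1\Big),\qquad
\hat A_n\top A_0+\frac{\omega_0-\uo}\mu\min\Big(\frac\psi{\psi^*},1\Big);
\]

$\mathrm{(ii)}$ $P(\hat\omega=\uo)$ tends to zero if $\psi<\psi^*$ and to one if $\psi>\psi^*$;

$\mathrm{(iii)}$ if $\psi=0$, then $\sum_{j\le q}|\hat\alpha_j-\alpha_{j0}|\top0$; if $0<\psi<\infty$, the empirical distribution of $\sqrt n(\hat\alpha_j-\alpha_{j0})$, $1\le j\le q$, converges weakly in probability to the law of $\varsigma\Lambda_0^{\tau_\psi}$.
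\end{thm}

The number $\tau_\psi$ is the scaled Lagrange multiplier of the constraint $\omega\ge\uo$. It switches on at $\psi^*$ and then shrinks the null coefficients as a lasso penalty would.

If the data are i.i.d.\ with mean zero, then $\varsigma=1$, $\Lambda_j^\tau=(Z_j-\tau)_+$ and $\mathsf m(0)=(2\pi)^{-1/2}$. For every innovation law covered by Assumption \ref{a1}, we obtain
\[
\hat A_n=\min\Big\{\frac q{\sqrt{2\pi n}},\ 1-\frac{\uo}{\omega_0}\Big\}+o_p(1).
\]
At $n=1000$ the leading term is $0.25$ for twenty lags, and reaches its ceiling at about eighty lags.

\section{Inference on the conditional mean}

For fixed $q$, the expected Hessian is block diagonal, and so null volatility coefficients do not affect the limit of $\hat\phi$. In the critical window a second-order term enters. Let $J_\phi=E(\y_{t-1}\y_{t-1}'/h_t)$ and $\mathsf d(\tau)=E(Z_0\Lambda_0^\tau)$. Lemma \ref{l6} shows that $\mathsf d(\tau)>\tau\,\mathsf m(\tau)\ge0$.

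\begin{thm}\label{t3}
Suppose that the conditions of Theorem \ref{t2} hold with $\psi<\infty$, and that $\|\y_{t-1}\|/\sqrt{h_t}$ has moments of all orders. Then,
\[
\sqrt n(\hat\phi-\phi_0)\to_{\mathcal L}\mathcal N\Big(-\frac{\kappa_3\,\psi\,\mathsf d(\tau_\psi)}{\varpi}\,J_\phi^{-1}E\big(\y_{t-1}h_t^{-5/2}\big),\ J_\phi^{-1}\Big).
\]
\end{thm}

The extra condition holds when $\alpha_{i0}>0$ for all $1\le i\le p$, as in the DAR model and in ARCH with a constant mean. The first entry of $E(\y_{t-1}h_t^{-5/2})$ is positive. Hence the limit is centred if and only if $\psi=0$ or $\kappa_3=0$. Otherwise the bias is unbounded in $\psi$, because $\psi\mathsf d(\tau_\psi)\ge\psi^*\mathsf m(0)\tau_\psi\to\infty$. For i.i.d.\ data, $p=0$ and $\psi\le\psi^*$, the ratio $\sqrt n(\hat u-u_0)/\sqrt{\omega_0}$ has the limit $\mathcal N(-\kappa_3\psi/2,1)$.

\section{Releasing the constraints}

Let $\mathbf x_{t-1}=(1,y_{t-1}^2,\dots,y_{t-q}^2)'$ and
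\[
e_t(\theta)=\frac{(y_t-\phi'\y_{t-1})^2-h_t(\theta)}{h_t(\theta)^2}.
\]
One scoring step that ignores the constraints gives
\[
(\tilde\omega,\tilde\alpha_1,\dots,\tilde\alpha_q)'=(\hat\omega,\hat\alpha_1,\dots,\hat\alpha_q)'+\Big\{\sum_{t=1}^n\frac{\mathbf x_{t-1}\mathbf x_{t-1}'}{h_t(\hat\theta_n)^2}\Big\}^{-1}\sum_{t=1}^n\mathbf x_{t-1}e_t(\hat\theta_n).
\]

\begin{thm}\label{t4}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $\nu>4$ and $q=O(\sqrt n)$. Then $\tilde\omega\top\omega_0$ and $\sum_{j\le q}\tilde\alpha_j\top A_0$.
\end{thm}

Some $\tilde\alpha_j$ will be negative. The step is meant for measuring persistence, and not for producing variance forecasts.

\appendix
\section{Proofs of theorems}

Positive constants $c,C$ may change from line to line, $L=\lceil\log^2n\rceil$ and $m=\max(p,q_0,1)$. Sums over $t$ run from $1$ to $n$ unless stated otherwise, and w.h.p.\ means with probability tending to one. We write $Y_n\prec a_n$ if $P(|Y_n|>n^\gamma a_n)\to0$ for every $\gamma>0$. Thus $\max_t|\eta_t|\prec1$, and $\max_{|t|\le n}|y_t|\le n^C$ w.h.p. An array $(u_t)$ \emph{vanishes on average} if $n^{-1}\sum_t\min(|u_t|,1)\top0$.

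Put $\xi_t=\eta_t^2-1$ and, for a given $\theta$,
\[
z_t=h_t(\theta)/h_t-1,\qquad r_t=(1+z_t)^{-1},\qquad d_t=(\phi-\phi_0)'\y_{t-1}/\sqrt{h_t}.
\]
A hat denotes evaluation at $\hat\theta_n$. The $t$-th term of (\ref{obj}), minus its value at $\theta_0$, is
\begin{equation}\label{W}
W_t=r_t(\eta_t-d_t)^2-\eta_t^2-\log r_t=\bar W_t+M_t,
\end{equation}
where $\bar W_t=r_t-1-\log r_t+r_td_t^2$ and $M_t=\xi_t(r_t-1)-2\eta_tr_td_t$. We have $\sum_t\hat W_t\le0$ and
\begin{equation}\label{e}
h_te_t(\theta)=r_t^2(\eta_t-d_t)^2-r_t .
\end{equation}
When $\nu>2$, let $b_n=n^{\max(1/2,2/\nu)}$, $x_t=y_t^2-\mu$ and $X_t=(1,x_{t-1},\dots,x_{t-q})'$, with coordinates numbered from $0$. Let $X$ be the matrix with rows $X_t'$. Then $h_tz_t=\delta'X_t$, where
\[
\delta_j=\alpha_j-\alpha_{j0}\quad(j\ge1),\qquad \delta_0=\omega-\omega_0+\mu\sum_{j\ge1}\delta_j .
\]
Put $S=\sum_tX_t\xi_t/h_t$. When $\nu>4$, put also $s=S/\sqrt n$, $J=E(X_tX_t'/h_t^2)$ and $\sigma=\varpi v\varsigma$.

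For martingale differences $M_t$, let $V=\sum_t\{M_t^2+E(M_t^2\mid\F_{t-1})\}$. Bercu and Touati (2008) show that $E\exp(\varrho\sum_tM_t-\varrho^2V/2)\le1$ for all real $\varrho$. Hence, for any family of at most $e^H$ such sequences and any $\varrho>0$, all of them satisfy
\begin{equation}\label{bt}
\Big|\sum_tM_t\Big|\le\varrho V/2+2H/\varrho
\end{equation}
with probability at least $1-2e^{-H}$. In particular, uniformly over polynomially many predictable sequences $(c_t)$,
\begin{equation}\label{mart}
\sum_tc_t^2\prec V_n\quad\text{implies}\quad\sum_t\xi_tc_t\prec\sqrt{V_n}.
\end{equation}

\subsection*{Proof of Theorem \ref{t1}}

Part (i) is in Lemmas \ref{l2} and \ref{l3}(ii). For $\nu>4$, parts (ii) and (iii) follow from Theorem \ref{t2}, whose proof does not use them. So let $a=\nu/2\le2$.

(ii) Choose $K$ with $P(h_t\le K)\ge1/2$ and fix a small $\gamma>0$. Let $\ell$ run through the values $2^i/\bar\alpha$, $i\ge1$, up to $n^{1/a-\gamma}$. Put $\chi_t=I(y_t^2>2K\ell)$ and $\pi_\ell=E\chi_t$. By Assumption \ref{a2}, uniformly in $\ell$,
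\[
\ell^{-a}\le n^{o(1)}\pi_\ell,\qquad n\pi_\ell\ge n^c,\qquad \pi_\ell\ge c\ell^{-a-1}.
\]
The last bound and geometric mixing give constants $c_1,C_1$ such that $P(\chi_{t-j}=1,h_t\le K)\ge\pi_\ell/4$ whenever $j>q_0$ and $2/\ell\ge C_1e^{-c_1j}$. By Lemma \ref{l1}(i), w.h.p.\ all these pairs $(j,\ell)$ satisfy
\begin{equation}\label{count}
\sum_t\chi_{t-j}I(h_t\le K)\ge n\pi_\ell/8 .
\end{equation}
Indeed, for $j\le2L$ we take $f_t$ to be the centred summand. For $j>2L$ we first apply the lemma to $\chi_t-\pi_\ell$, and then take $c_t=\chi_{t-j}$ and $f_t=I(h_t\le K)-P(h_t\le K)$.

Let $F=\{j>q_0:\hat\alpha_j\ge C_1e^{-c_1j}\}$, $B_\ell=\{j\in F:1/\ell<\hat\alpha_j\le2/\ell\}$ and $N_t=\sum_{j\in B_\ell}\chi_{t-j}$. Lemma \ref{l1}(ii), applied to $\chi_t-\pi_\ell$, gives
\[
\sum_tN_t^2\le2n\pi_\ell^2|B_\ell|^2+CL^4n\pi_\ell|B_\ell| .
\]
By (\ref{count}) and the Cauchy--Schwarz inequality, at least $cL^{-4}n\min(1,\pi_\ell|B_\ell|)$ times $t$ satisfy both $N_t\ge1$ and $h_t\le K$. At each of them $h_t(\hat\theta_n)\ge2K\ge2h_t$. By Lemma \ref{l2}, the number of such times is $\prec q$. Since $q\le n^{1-\epsilon}$, it follows that $\max_\ell\pi_\ell|B_\ell|\prec q/n$.

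There are $O(\log n)$ levels, and the members of $F$ outside every $B_\ell$ are at most $2n^{\gamma-1/a}$. As $\gamma$ is arbitrary,
\[
\sum_{j\in F}\hat\alpha_j^a\prec q/n .
\]
Take $\iota=1$ if $a>1$, and otherwise take $\iota<a$ close to $a$. H\"older's inequality gives $\sum_{j\in F}\hat\alpha_j^\iota\prec qn^{-\iota/a}\le n^{-c}$. The other coefficients with $j>q_0$ are bounded by $C_1e^{-c_1j}$, and each fixed coefficient is consistent. Therefore $\sum_j|\hat\alpha_j-\alpha_{j0}|^\iota\top0$, which implies convergence in $\ell_1$.

Since $\iota\le1$ and $E|y_t|^{2\iota}<\infty$, the array $\sum_j(\hat\alpha_j-\alpha_{j0})y_{t-j}^2$ vanishes on average. So does $h_t(\hat\theta_n)-h_t$, by Lemma \ref{l2}. Their difference is $\hat\omega-\omega_0$, which thus tends to zero.

(iii) Here $a>1$ and $q\ge b_nn^\epsilon$. In view of (i), it suffices to show that $\hat\omega=\uo$ w.h.p. We first prove that, for every $\gamma>0$, w.h.p.
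\begin{equation}\label{pos}
\sum_{j=0}^q(S_j)_+\ge qb_nn^{-\gamma}.
\end{equation}
Lemma \ref{l3}(i) and (\ref{mart}) give $\max_j|S_j|\prec b_n$ and $\sum_jS_j\prec\sqrt q\,b_n$. For an interval $I$, let $S^I=\sum_{t\in I}X_t\xi_t/h_t$. Then
\begin{equation}\label{sq}
\|S\|^2=\sum_t\frac{\xi_t^2}{h_t^2}\|X_t\|^2+2\sum_t\frac{\xi_t}{h_t}X_t'S^{[1,t)} .
\end{equation}
By Lemma \ref{l1}(i), w.h.p.\ some $t\le n/2$ has $x_t\ge b_nn^{-\gamma}$, and every window of length $q$ contributes at least $cq$ to $\sum_t\min(\xi_t^2/h_t^2,1)$. So the first sum in (\ref{sq}) is at least $cqb_n^2n^{-2\gamma}$.

For the second sum we use the dyadic device of Rademacher and Menshov. Each $[1,t)$ is a union of $O(\log n)$ dyadic intervals, and hence
\[
\sum_t\big(X_t'S^{[1,t)}\big)^2\le C\log n\,\|X\|^2\sum_{I\text{ dyadic}}\|S^I\|^2 .
\]
We have $\sum_t\|X_t\|^2\prec qb_n^2$. Stop just before this predictable sum exceeds $n^{\gamma'}qb_n^2$, for an arbitrary $\gamma'>0$. Orthogonality of martingale increments and Markov's inequality then give $\sum_I\|S^I\|^2\prec qb_n^2$. By (\ref{mart}), the second sum in (\ref{sq}) is $\prec\sqrt q\,b_n^2$. Now (\ref{pos}) follows from
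\[
2\sum_j(S_j)_+\ge\|S\|^2/\max_j|S_j|+\sum_jS_j .
\]

Suppose that $\hat\omega>\uo$. If $\hat\alpha_j<\bar\alpha$, we may increase $\alpha_j$ and decrease $\omega$ by $\mu$ times as much. Optimality therefore gives $\sum_tx_{t-j}e_t(\hat\theta_n)\le0$. By Lemma \ref{l3}(ii), this covers all but a bounded number of lags, and $\hat r_t\le C$. By (\ref{e}), $e_t(\hat\theta_n)=\xi_t/h_t+p_t+o_t$, where
\[
o_t=\hat r_t^2\hat d_t^2I(|\hat d_t|>1)/h_t\ge0,\qquad |p_t|\le C(1+\eta_t^2)\{\min(|\hat z_t|,1)+|\hat d_t|\}.
\]
Lemma \ref{l3}(iii) gives $\sum_tp_t^2\prec b_n$. For $1<\iota<a$ it also gives
\[
\sum_to_t\le C\sum_t|\hat d_t|^{2\iota}\prec n(b_n/n)^\iota\le b_nn^{-c}.
\]
Since $x_t\ge-\mu$, these lags satisfy $S_j\le|\sum_tx_{t-j}p_t|+\mu\sum_to_t$. Consequently,
\[
\sum_j(S_j)_+\prec\sqrt q\,\|X\|\sqrt{b_n}+qb_nn^{-c}+b_n\prec qb_nn^{-c}.
\]
For small $\gamma$ this contradicts (\ref{pos}). \hfill$\square$

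\subsection*{Proof of Theorem \ref{t2}}

Let $\hat\lambda=\sqrt n\hat\delta$, $g=n^{-1/2}\sum_tX_te_t(\hat\theta_n)$ and $\tilde s=g+J\hat\lambda$. By Lemma \ref{l5}, $\|\hat\delta\|\top0$ and $\|\tilde s-s\|\le n^{1/4-c}$ w.h.p. In particular, w.h.p.\ the upper bounds on $\omega$ and the $\alpha_j$ are inactive, and $\hat\alpha_j>0$ whenever $\alpha_{j0}>0$.

Put $\mathbf a=(-1/\mu,1,\dots,1)'$ and $\mathcal C=\{\lambda:\lambda_j\ge0\text{ if }j\ge1\text{ and }\alpha_{j0}=0\}$. For $\tau\ge0$ define
\begin{equation}\label{qp}
\lambda(\tau)=\arg\min_{\lambda\in\mathcal C}\big\{\lambda'J\lambda/2-\lambda'(\tilde s-\sigma\tau\mathbf a)\big\}.
\end{equation}
At $\hat\theta_n$, the derivatives of (\ref{obj}) in $\omega$ and $\alpha_j$ are $-\sqrt ng_0$ and $-\sqrt n(g_j+\mu g_0)$. With $\hat\tau=-\mu g_0/\sigma$, the Kuhn--Tucker conditions therefore say that
\[
\hat\lambda=\lambda(\hat\tau),\qquad\hat\tau\ge0,\qquad\hat\tau=0\ \text{ unless }\ \hat\omega=\uo .
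\]
Moreover, with $B_0=(\omega_0-\uo)/\mu$,
\begin{equation}\label{budget}
\mathbf a'\hat\lambda/\sqrt n=(\omega_0-\hat\omega)/\mu\le B_0 .
\end{equation}
The eigenvalues of $J$ lie in $[c,C]$. Adding the variational inequalities for two values of $\tau$ shows that $\mathbf a'\lambda(\tau)$ is nonincreasing, and that $\|\lambda(\tau)-\lambda(\tau')\|\le C\sqrt q\,|\tau-\tau'|$.

Let $\psi=0$. We have $\hat\lambda'(\tilde s-J\hat\lambda)=\sigma\hat\tau\mathbf a'\hat\lambda\ge0$ and $E\|s\|^2\le Cq$. Hence
\begin{equation}\label{small}
\|\hat\lambda\|\le C\|\tilde s\|=O_p(\sqrt q+n^{1/4-c}).
\end{equation}
It follows that $\sum_j|\hat\delta_j|\le\sqrt{(q+1)/n}\,\|\hat\lambda\|\top0$, which proves all claims in this case.

Let $\psi>0$. Then $\|\tilde s-s\|=o_p(\sqrt q)$, and Lemma \ref{l6}(iii) gives $\mathbf a'\lambda(\tau)/q\top\varsigma\mathsf m(\tau)$ for each fixed $\tau$. Note that $B_0=\psi^*\varsigma\mathsf m(0)$. If $\psi^*<\psi\le\infty$, then $\lambda(0)$ violates (\ref{budget}) w.h.p. So $\hat\tau>0$ and $\hat\omega=\uo$.

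Now let $0<\psi<\infty$. For $\tau>\tau_\psi$, w.h.p.\ $\mathbf a'\lambda(\tau)<B_0\sqrt n$. Since $\hat\tau>0$ forces equality in (\ref{budget}), monotonicity gives $\hat\tau<\tau$. For $0\le\tau<\tau_\psi$, w.h.p.\ $\mathbf a'\lambda(\tau)>B_0\sqrt n$, and so $\hat\tau>\tau$. Thus $\hat\tau\top\tau_\psi$ and
\begin{equation}\label{close}
\|\hat\lambda-\lambda(\tau_\psi)\|=o_p(\sqrt q).
\end{equation}
With Lemma \ref{l6}(iii), this proves (iii) and gives $(\omega_0-\hat\omega)/\mu\top\psi\varsigma\mathsf m(\tau_\psi)=B_0\min(\psi/\psi^*,1)$. The limit of $\hat A_n$ follows from $\hat\delta_0\top0$. For $\psi<\psi^*$ the limit of $\hat\omega$ exceeds $\uo$, which completes (ii). \hfill$\square$

\subsection*{Proof of Theorem \ref{t3}}

Let $Y_t=\y_{t-1}/\sqrt{h_t}$, so that $\max_t\|Y_t\|\prec1$. W.h.p.\ $\hat\phi$ is interior, and its first-order condition is
\[
\Big(\sum_t\hat r_tY_tY_t'\Big)(\hat\phi-\phi_0)=\sum_t\eta_tY_t\hat r_t .
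\]
The matrix on the left is $n\{J_\phi+o_p(1)\}$, by Lemma \ref{l3}(iii) and the ergodic theorem. On the right we use
\[
\hat r_t=1-\hat z_t+\hat z_t^2+O\{\hat z_t^2\min(|\hat z_t|,1)\}.
\]
The remainder contributes $o_p(\sqrt n)$ by Lemma \ref{l5}. Each coordinate of $\sum_t\eta_tY_t\hat z_t^2$ is a quadratic form in $\hat\delta$. Its matrix has mean zero, and so has norm at most $n^{1-c}$ by Lemma \ref{l4}(ii). As $\|\hat\delta\|\prec n^{-1/4}$, this term is also $o_p(\sqrt n)$. Therefore, with $T_j=n^{-1/2}\sum_t\eta_tY_tX_{t,j}/h_t$,
\[
\{J_\phi+o_p(1)\}\sqrt n(\hat\phi-\phi_0)=\frac1{\sqrt n}\sum_t\eta_tY_t-\frac1{\sqrt n}\sum_{j=0}^qT_j\hat\lambda_j+o_p(1).
\]
The first term converges to $\mathcal N(0,J_\phi)$. If $\psi=0$, the second is $o_p(1)$ by (\ref{small}) and $E\sum_j\|T_j\|^2\le Cq$.

If $\psi>0$, then (\ref{close}) and Lemma \ref{l6} show that the second sum, divided by $\sqrt n$, tends to $\psi\varsigma E(\mathcal T_0\Lambda_0^{\tau_\psi})$. Here $(\sigma Z_j,\mathcal T_j)$ is the Gaussian limit of $(s_j,T_j)$, and
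\[
\mathrm{cov}(\mathcal T_i,\sigma Z_j)=\kappa_3E(Y_th_t^{-2})\,v\rho_{i-j}.
\]
Hence $E(\mathcal T_0\mid Z)=\kappa_3E(Y_th_t^{-2})vZ_0/\sigma$. Since $\varsigma v/\sigma=1/\varpi$, the result follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{t4}}

A scoring step is invariant under linear reparameterization. In the coordinates $\lambda=\sqrt n\delta$ it is $\tilde\lambda=\hat\lambda+\hat J^{-1}g$, with $\hat J$ as in Lemma \ref{l5}. That lemma and $\|s\|=O_p(n^{1/4})$ give $\|\tilde\lambda-J^{-1}s\|\le n^{1/4-c}$ w.h.p. Since $\mathrm{var}(s)=(\kappa_4-1)J$, any deterministic vector $\mathbf b$ with bounded entries satisfies
\[
\mathbf b'\tilde\lambda/\sqrt n=O_p\big(\sqrt{q/n}+\sqrt q\,n^{-1/4-c}\big)=o_p(1).
\]
Take $\mathbf b=\mathbf a$ and $\mathbf b=(0,1,\dots,1)'$. \hfill$\square$

\section{Lemmas}

Assumptions \ref{a1}--\ref{a3} are in force throughout.

\begin{lemma}\label{l1}
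Let $f_t=f(y_t,\dots,y_{t-l})$ with $l\le2L$, $Ef_t=0$, $Ef_t^2\le\sigma_f^2$ and $|f_t|\le K$, where $1\le K\le n^C$. Let $I\subset[-n,n]$ be an interval. For every $k$, each statement below holds with probability $1-O(n^{-k})$, uniformly in all these choices.

$\mathrm{(i)}$ Let $c_t$ be $\F_{t-l-L}$-measurable with $|c_t|\le1$, and let $V$ be a constant. If $\sum_{t\in I}c_t^2\le V$, then $|\sum_{t\in I}c_tf_t|\le CL^2(\sigma_f\sqrt V+K)$.

$\mathrm{(ii)}$ If $I\subset[1,n]$ and $F_t=(f_{t-1},\dots,f_{t-q})'$, then $\|\sum_{t\in I}F_tF_t'\|\le CL^4\{\sigma_f^2(|I|+q)+K^2\}$.
\end{lemma}

\begin{proof}
(i) The mixing coefficient at lag $L$ is smaller than any power of $n$. By Markov's inequality, outside an event of the stated probability, $E(f_t\mid\F_{t-l-L})$ and $E(f_t^2\mid\F_{t-l-L})$ are within $1/n$ of their means for all $t$. Along each residue class modulo $l+L$, the variables $c_t\{f_t-E(f_t\mid\F_{t-l-L})\}$ are martingale differences bounded by $2K$. Their predictable variation is at most $\sigma_f^2V+3$.

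Freedman's (1975) inequality states that a martingale with increments bounded by $b$ reaches $x$, while its predictable variation is at most $w$, with probability at most $\exp\{-x^2/(2w+2bx)\}$. Apply it with $x=CL(\sigma_f\sqrt V+K)$ and add over the at most $3L$ classes.

(ii) By Parseval's identity, the norm is at most $\sup_\vartheta|\sum_kf_ke^{\mathrm ik\vartheta}|^2$, where $k$ ranges over the at most $|I|+q$ indices involved. Apply (i) to the real and imaginary parts on a polynomially fine grid of frequencies.
\end{proof}

\begin{lemma}\label{l2}
Let $D_t=(r_t-1)^2+r_td_t^2$ and $D(\theta)=\sum_t\min(D_t,1)$. Then $D(\hat\theta_n)\prec q$, the array $h_t(\hat\theta_n)-h_t$ vanishes on average, $\hat\phi\top\phi_0$, and $\hat\alpha_j\top\alpha_{j0}$ for each fixed $j$.
\end{lemma}

\begin{proof}
W.h.p.\ all functions of $\theta$ used here are Lipschitz with constant $n^C$. It therefore suffices to work on a net of $\Theta$ with at most $e^H$ points, where $H=Cq\log n$. Put $B=n^\gamma$. W.h.p.\ $\eta_t^2\le B$ and $\log r_t\le B$ for all $t$ and $\theta$, so that $W_t\ge-2B$.

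At times with $D_t\le B^4$ we have $\bar W_t\ge c\min(D_t,1)$ and $M_t^2+E(M_t^2\mid\F_{t-1})\le CB^8\min(D_t,1)$. These times are predictable. By (\ref{bt}) with $\varrho$ a small multiple of $B^{-8}$, their terms $W_t$ add up to at least $c\sum\min(D_t,1)-CB^8H$.

At each of the other $N$ times, $r_t(1+d_t^2)\ge B^2/2$. As $\eta_t$ has a density, there is $c>0$ with $P\{(\eta_t-d)^2\ge c(1+d^2)\}\ge1/2$ for all $d$. Call this event a success. By the martingale Chernoff bound, w.h.p.\ there are at least $N/4-2H$ successes, simultaneously over the net. At a success $W_t\ge cB^2-2B$. These times therefore contribute at least $N-CB^2H$.

Altogether $0\ge\sum_t\hat W_t\ge cD(\hat\theta_n)-CB^8H$, and so $D(\hat\theta_n)\prec q$. Since $h_t$ is stationary, both $h_t(\hat\theta_n)-h_t$ and $(\hat\phi-\phi_0)'\y_{t-1}$ vanish on average. The uniform ergodic theorem on $\Phi$ gives $\hat\phi\top\phi_0$, because the lagged observations have a joint density.

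Fix $j$ and $c_0>0$, and put $\Delta_t^{(j)}=\omega-\omega_0+\sum_{i\ge j}(\alpha_i-\alpha_{i0})y_{t-i}^2$. The preimage of an interval of length $l$ under $y\mapsto y^2$ has measure at most $2\sqrt l$, and $h_t\ge\omega_0$. By absolute continuity, there is $c_1>0$ such that
\[
P(|\Delta_t^{(j)}|\le2c_1\mid\F_{t-j-1})\le1/2\quad\text{whenever }|\alpha_j-\alpha_{j0}|\ge c_0/2 .
\]
Use Azuma's inequality on the net, noting that $H=o(n)$. W.h.p., every $\theta$ with $|\alpha_j-\alpha_{j0}|\ge c_0$ then has $|\Delta_t^{(j)}|>c_1$ for at least $n/4$ times. If $\hat\alpha_1,\dots,\hat\alpha_{j-1}$ are consistent, then $\hat\Delta_t^{(j)}$ vanishes on average, and so $\hat\alpha_j$ is consistent. Induction completes the proof.
\end{proof}

\begin{lemma}\label{l3}
Let $\nu>2$. Then,

$\mathrm{(i)}$ $\|X\|\prec b_n$;

$\mathrm{(ii)}$ for a constant $\bar A$, w.h.p.\ $\hat A_n\le\bar A$ and $\max_t\hat r_t\le C$; moreover, $\hat\delta_0\top0$;

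$\mathrm{(iii)}$ $\tilde D(\hat\theta_n)\prec b_n$, where $\tilde D(\theta)=\sum_t\min(z_t^2,1)+n\|\phi-\phi_0\|^2$.
\end{lemma}

\begin{proof}
(i) Take $\iota\in(1,2]$ with $E|x_t|^\iota<\infty$, and put $K=n^{1/\iota}$. Let $\bar x_t$ be $x_tI(|x_t|\le K)$ minus its mean. Then $nE\bar x_t^2\le CK^2$. W.h.p.\ all differences $x_t-\bar x_t$ equal one constant of size $O(K/n)$. Lemma \ref{l1}(ii) gives $\|X\|\prec K$. Now let $\iota\uparrow\min(2,\nu/2)$.

(ii) We have $\sum_t\log h_t(\hat\theta_n)\le\sum_t(\log h_t+\eta_t^2)\le Cn$ w.h.p. If $\hat A_n>\bar A$, concavity gives
\[
\sum_t\log h_t(\hat\theta_n)\ge\min_{j\le q}\sum_t\log(\uo+\bar Ay_{t-j}^2)=n\{E\log(\uo+\bar Ay_t^2)+o_p(1)\},
\]
where we used $q=o(n)$. This is impossible for large $\bar A$. By Lemma \ref{l2}, w.h.p.\ $\hat\alpha_j\ge\alpha_{j0}/2$ for all $j$, and then $\hat r_t\le C$.

As $\sum_j|\hat\delta_j|\le C$, Minkowski's inequality gives $n^{-1}\sum_t|\hat\delta'X_t|^\iota=O_p(1)$. With Lemma \ref{l2}, this yields $n^{-1}\sum_t\hat\delta'X_t\top0$. Finally, $\max_{j\le q}|n^{-1}\sum_tx_{t-j}|\top0$, and hence $\hat\delta_0\top0$.

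(iii) Let $\Theta_1$ be the set of $\theta$ with $\phi\in\Phi$, $\omega\in[\uo,\bar\omega]$, $\alpha_j\ge\alpha_{j0}/2$ and $\sum_j\alpha_j\le\bar A$. On $\Theta_1$ we have $r_t\le C$. W.h.p.\ we also have $\sum_th_t(\theta)\le Cn$, $\sum_td_t^2\le Cn\|\phi-\phi_0\|^2$ and
\[
\sum_tr_td_t^2\ge\Big\{\sum_t|(\phi-\phi_0)'\y_{t-1}|\Big\}^2\Big/\sum_th_t(\theta)\ge cn\|\phi-\phi_0\|^2 .
\]
Thus $c\tilde D(\hat\theta_n)\le\sum_t\bar W_t(\hat\theta_n)\le-\sum_t\hat M_t$.

We bound the right side by Maurey's sampling method (Pisier, 1981). Let $A'=\sum_{j>q_0}\hat\alpha_j$. Given the data, draw $k=\lceil b_n\rceil$ independent lags $j>q_0$ with probabilities $\hat\alpha_j/A'$, and put mass $A'/k$ on each draw. Keep the other coordinates of $\hat\theta_n$, and make no change if $A'=0$. Call the result $\theta^*\in\Theta_1$, and let $E^*$ be the expectation over the draws. Then $E^*z_t^*=\hat z_t$, and $V_t=E^*(z_t^*-\hat z_t)^2$ satisfies
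\[
\mathcal V:=\sum_tV_t\le C\bar A^2\|X\|^2/k\prec b_n .
\]
Also $E^*\tilde D(\theta^*)\le2\tilde D(\hat\theta_n)+2\mathcal V$ and $|E^*r_t^*-\hat r_t|\le C\min(V_t,\sqrt{V_t})$. Since $M_t^*-\hat M_t=(\xi_t-2\eta_t\hat d_t)(r_t^*-\hat r_t)$, we get, with $B=n^\gamma$,
\[
\Big|\sum_t(E^*M_t^*-\hat M_t)\Big|\le CB\big\{\mathcal V+(\tilde D(\hat\theta_n)\mathcal V)^{1/2}\big\}.
\]
All possible values of $\theta^*$ lie in $q^k$ deterministic compact families of fixed dimension. They have a polynomially fine net with $H=Ck\log n$. By (\ref{bt}) with $\varrho=B^{-3}$, w.h.p.\ all of them satisfy $|\sum_tM_t^*|\le CB^{-1}\tilde D(\theta^*)+CB^3H$. Taking $E^*$ and combining the bounds gives $\tilde D(\hat\theta_n)\le CB^3(H+\mathcal V)$. As $\gamma$ is arbitrary, (iii) follows.
\end{proof}

\begin{lemma}\label{l4}
Let $\nu>4$, and let $U_t=U(y_t,\dots,y_{t-m})$ have moments of all orders. Then, for some $c>0$,

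$\mathrm{(i)}$ $|E(U_tX_{t,i}X_{t,j})-E(U_t)v\rho_{i-j}|\le Ce^{-c\max(i,j)}$, and the eigenvalues of $J$ and of all Toeplitz matrices $(\rho_{i-j})$ lie in $[c,C]$;

$\mathrm{(ii)}$ w.h.p., $\|n^{-1}\sum_tU_tX_tX_t'-E(U_tX_tX_t')\|\le n^{-c}$;

$\mathrm{(iii)}$ w.h.p., $\|\sum_{t\in I}X_tX_t'\|\le n^{1-c}$ for all sets $I\subset\{1,\dots,n\}$ with $|I|\le n^{1/2+c}$.
\end{lemma}

\begin{proof}
(i) We use Davydov's (1968) inequality $|\mathrm{cov}(U,V)|\le C\beta^{1-1/k-1/l}\|U\|_k\|V\|_l$, where $\beta$ is the mixing coefficient between $U$ and $V$, and $1/k+1/l<1$. It shows that $\rho_k$ decays geometrically, which gives the upper eigenvalue bounds. For $i\le j$, apply it across the larger of the gaps $i$ and $j-i$ to obtain the first claim.

The process is a Markov chain of order $m$ with a transition density. The joint density of a long stretch is a product of factors, each involving at most $m+1$ consecutive observations. Hence observations at mutual distances greater than $m$ are conditionally independent given all the others. Their conditional laws have densities. The conditional variances $\mathcal V_t$ of the $y_t^2$ depend only on the $2m$ neighbours, and form a stationary positive sequence.

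Condition on everything except the lags $j>q_0$ in one residue class modulo $m+1$. For any vector $\mathbf b$,
\[
\mathbf b'J\mathbf b\ge\sum_{j\text{ in the class}}\mathbf b_j^2E(\mathcal V_{t-j}/h_t^2)\ge c\sum_{j\text{ in the class}}\mathbf b_j^2 .
\]
The last step holds because, for large $K$, each of the events $h_t\le K$ and $\mathcal V_{t-j}\ge1/K$ has probability at least $3/4$. Averaging over the classes gives $\mathbf b'J\mathbf b\ge c\sum_{j>q_0}\mathbf b_j^2$. The fixed block of $J$ with indices at most $q_0$ is positive definite. The triangle inequality in $L^2$ and the upper bound on $J$ therefore control the remaining coordinates too. The same conditioning, without $h_t$, treats $(\rho_{i-j})$.

(ii) Take $\iota\in(2,\nu/2)$ and $K=n^{1/2-c}$, with $c$ so small that $K\ge n^{1/\iota}$ and $K^2\ge q$. Form $\bar X_t$ from the truncated and centred variables $\bar x_t$, as in Lemma \ref{l3}(i). W.h.p.\ $X_t-\bar X_t$ is a constant vector with squared norm at most $CqK^{2-2\iota}\le n^{-c}$. By Davydov's inequality, the second moment matrix of $X_t-\bar X_t$ also has norm at most $n^{-c}$. Split $U_t$ by sign and truncate it. It then suffices to treat $\bar X_t$ and $0\le U_t\le n^\gamma$, with $\gamma$ as small as we please.

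Cut the sample into blocks of length $\lceil K^2\rceil$, and let $G_k$ be the sum of $U_t\bar X_t\bar X_t'$ over block $k$. By Lemma \ref{l1}(ii), $\|G_k\|\le n^{2\gamma}K^2$ outside an event of probability smaller than any power of $n$. Also $\|G_k\|\le n^C$ always. Within a residue class of $k$ modulo three, the $G_k$ depend on stretches at least $K^2$ apart. By Berbee's (1979) coupling, they coincide w.h.p.\ with independent copies.

For independent centred matrices $Y_k$ that are symmetric and of dimension at most $n$, Theorem I of Tropp (2016) gives
\[
E\Big\|\sum_kY_k\Big\|\le C\Big(\log n\,\Big\|\sum_kEY_k^2\Big\|\Big)^{1/2}+C\log n\,\big(E\max_k\|Y_k\|^2\big)^{1/2}.
\]
Take $Y_k=G_k-EG_k$. Since $G_k^2\preceq\|G_k\|G_k$, we have $\|\sum_kEY_k^2\|\le Cn^{1+3\gamma}K^2$. The right side is thus at most $n^{1-c}$.

(iii) Truncate once more at $K_1=n^\gamma$, and write $\bar X_t=X_t^{(1)}+X_t^{(2)}$. The first part contains the constant coordinate and the centred variables $x_tI(|x_t|\le K_1)$. By Lemma \ref{l1}(ii),
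\[
\Big\|\sum_tX_t^{(2)}X_t^{(2)\prime}\Big\|\prec nK_1^{2-\iota}+K^2 .
\]
By Lemma \ref{l1}(i), $|X_t^{(1)\prime}X_{t'}^{(1)}|\le CL^2K_1^2\sqrt q$ for all $|t-t'|\ge L$. For other pairs it is at most $CK_1^2q$. Bounding the norm of the matrix of these inner products by its largest row sum gives
\[
\Big\|\sum_{t\in I}X_t^{(1)}X_t^{(1)\prime}\Big\|\le CK_1^2\big(Lq+L^2|I|\sqrt q\big).
\]
Since $q\le n^{1-\epsilon}$, the claim follows by taking first $\gamma$ and then $c$ small.
\end{proof}

\begin{lemma}\label{l5}
Let $\nu>4$, $\hat\lambda=\sqrt n\hat\delta$, $g=n^{-1/2}\sum_tX_te_t(\hat\theta_n)$ and $\hat J=n^{-1}\sum_tX_tX_t'/h_t(\hat\theta_n)^2$. Then $\|\hat\lambda\|\prec n^{1/4}$ and, for some $c>0$, w.h.p.
\[
\sum_t\hat z_t^2\min(|\hat z_t|,1)\le n^{1/2-c},\qquad\|\hat J-J\|\le n^{-c},\qquad\|g-s+J\hat\lambda\|\le n^{1/4-c}.
\]
\end{lemma}

\begin{proof}
Let $I=\{t:|\hat z_t|>n^{-\gamma}\}$ with $\gamma$ small. By Lemma \ref{l3}(iii), $|I|\prec n^{1/2+2\gamma}$. Lemma \ref{l4} gives
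\[
cn\|\hat\delta\|^2\le\sum_t\hat z_t^2\le\tilde D(\hat\theta_n)+Cn^{1-c}\|\hat\delta\|^2 .
\]
Hence $\|\hat\lambda\|^2$ and $\sum_t\hat z_t^2$ are $\prec\sqrt n$, while $\sum_{t\in I}\hat z_t^2\prec n^{1/2-c}$. Splitting the sum between $I$ and its complement proves the first inequality. The second follows in the same way from $|\hat r_t^2-1|\le C\min(|\hat z_t|,1)$ and Lemma \ref{l4}(ii)--(iii).

For the third, (\ref{e}) gives
\[
h_te_t(\hat\theta_n)=\xi_t-(2\eta_t^2-1)\hat z_t-2\eta_t\hat d_t+\mathcal R_t,
\]
where $|\mathcal R_t|\le C(1+\eta_t^2)(|\hat z_t|+|\hat d_t|)\{\min(|\hat z_t|,1)+|\hat d_t|\}$. Since $\|\hat\phi-\phi_0\|\prec n^{-1/4}$ and $\nu>4$, w.h.p.\ $\max_t|\hat d_t|\le n^{-c}$. Therefore $\sum_t\mathcal R_t^2\le n^{1/2-c}$. As $\|X\|\prec\sqrt n$, the remainder contributes at most $n^{1/4-c}$ to $g$.

The first term contributes $s$. By Lemma \ref{l4}(ii) with $U_t=(2\eta_t^2-1)/h_t^2$, the second contributes $-J\hat\lambda$ up to an error of norm $n^{1/4-c}$. The third contributes $-2n^{-1/2}\Xi(\hat\phi-\phi_0)$, where $\Xi=\sum_t\eta_tX_t\y_{t-1}'h_t^{-3/2}$ is a martingale. Its total predictable variation is at most $C\max_t\|X_t\|^2\sum_t\|\y_{t-1}\|^2\le n^{2-c}$, by Lemma \ref{l4}(iii) with $|I|=1$. Stopping and Chebyshev's inequality give $\|\Xi\|\le n^{1-c}$ w.h.p., which suffices.
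\end{proof}

For a random array $\mathbf b=(\mathbf b_j)_{0\le j\le q}$ and a stationary sequence $\mathcal B$, write $\mathbf b\Rightarrow\mathcal B$ if
\[
q^{-1}\sum_{j\le q-k}F(\mathbf b_j,\dots,\mathbf b_{j+k})\top EF(\mathcal B_0,\dots,\mathcal B_k)
\]
for every $k$ and every continuous $F$ of at most quadratic growth. This is convergence of the empirical laws of windows in the quadratic Wasserstein distance. It is preserved by Lipschitz maps of finitely many neighbours, and by approximation in the norm $q^{-1/2}\|\cdot\|$. It implies $\max_j\|\mathbf b_j\|=o_p(\sqrt q)$.

\begin{lemma}\label{l6}
Let $\nu>4$, and let $q\to\infty$ in (ii) and (iii). Then,

$\mathrm{(i)}$ (\ref{lcp}) has a unique square-integrable equivariant solution, $\mathsf m$ is continuous, positive and strictly decreasing to zero, and $\mathsf d(\tau)>\tau\mathsf m(\tau)$;

$\mathrm{(ii)}$ if the vector $U_t=U(y_t,\dots,y_{t-m})$ has all moments and $E(U_t\mid\F_{t-1})=0$, then $(n^{-1/2}\sum_tU_tX_{t,j})_j\Rightarrow\mathcal G$, a centred Gaussian sequence with $\mathrm{cov}(\mathcal G_i,\mathcal G_j)=E(U_tU_t')v\rho_{i-j}$; in particular, $s\Rightarrow\sigma Z$;

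$\mathrm{(iii)}$ if $\|\tilde s-s\|=o_p(\sqrt q)$, the solution of (\ref{qp}) satisfies $\lambda(\tau)\Rightarrow\varsigma\Lambda^\tau$ for each fixed $\tau$, jointly with $s$ and any array in (ii).
\end{lemma}

\begin{proof}
(i) Give the square-integrable equivariant functions $\mathcal B$ of $Z$ the inner product $E(\mathcal B_0\mathcal B_0^*)$. Let $R$ be convolution with $(\rho_k)$. By Lemma \ref{l4}(i), $R$ is self-adjoint with spectrum in $[c,C]$. For small $\varrho>0$, the map
\[
\mathcal B\mapsto\{\mathcal B+\varrho(Z-\tau-R\mathcal B)\}_+
\]
is a contraction, and its fixed points are exactly the solutions of (\ref{lcp}). Adding the variational inequalities at $\tau$ and $\tau'$ gives
\[
(\tau'-\tau)\{\mathsf m(\tau)-\mathsf m(\tau')\}\ge cE(\Lambda_0^\tau-\Lambda_0^{\tau'})^2 .
\]
Hence $\mathsf m$ is Lipschitz and nonincreasing. We cannot have $\Lambda^\tau=0$, since $Z_0$ is unbounded above. We cannot have $\Lambda^\tau=\Lambda^{\tau'}$ with $\tau\ne\tau'$, because of the equality in (\ref{lcp}). So $\mathsf m$ is positive and strictly decreasing. Finally,
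\[
cE(\Lambda_0^\tau)^2\le E\{\Lambda_0^\tau(R\Lambda^\tau)_0\}=E\{\Lambda_0^\tau(Z_0-\tau)\}=\mathsf d(\tau)-\tau\mathsf m(\tau).
\]
This gives the last claim. It also gives $E(\Lambda_0^\tau)^2\le CE(Z_0-\tau)_+^2\to0$ as $\tau\to\infty$.

(ii) Consider two windows of fixed length starting at $i_n$ and $j_n$, with $i_n\to\infty$ and $j_n-i_n\to\infty$. Their predictable covariations converge, by Lemma \ref{l4}(i)--(ii) applied to the entries of $E(U_tU_t'\mid\F_{t-1})$. The products $U_tX_{t,j}$ have uniformly bounded moments of some order above two. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the two windows converge to independent copies of a window of $\mathcal G$.

For bounded $F$, the empirical average therefore has the right limiting mean and a vanishing variance. Burkholder's inequality bounds a moment of order above two of the entries, uniformly in $j$ and $n$. This extends the convergence to $F$ of quadratic growth. For $s$, take $U_t=\xi_t/h_t$ and note that $\sigma^2=(\kappa_4-1)\varpi v$.

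(iii) Let $\Pi$ be the Euclidean projection on $\mathcal C$. Start from $\lambda^0=0$ and iterate
\[
\lambda^{k+1}=\Pi\{\lambda^k+\varrho(\tilde s-\sigma\tau\mathbf a-J\lambda^k)\}.
\]
For small fixed $\varrho$ this is a contraction, uniformly in $n$, with fixed point $\lambda(\tau)$. Thus $\|\lambda^k-\lambda(\tau)\|\le(1-c)^k\|\lambda(\tau)\|$, and $\|\lambda(\tau)\|=O_p(\sqrt q)$.

We claim that $\lambda^k\Rightarrow\mathcal B^k$, jointly with the arrays in (ii), where $\mathcal B^0=0$ and
\[
\mathcal B^{k+1}=\{\mathcal B^k+\varrho(\sigma Z-\sigma\tau-\varpi vR\mathcal B^k)\}_+ .
\]
Suppose this holds for $k$. Then $\max_j|\lambda_j^k|=o_p(\sqrt q)$. By Lemma \ref{l4}(i), replacing $J$ by $\varpi v(\rho_{i-j})$ changes $J\lambda^k$ by $o_p(\sqrt q)$ in norm. The kernel $\rho$ is summable, so convolution with it is approximated in operator norm by maps of finitely many neighbours. The projection $\Pi$ differs from the positive part in boundedly many coordinates only. The claim follows for $k+1$. Since $\sigma=\varpi v\varsigma$, the iterates $\mathcal B^k$ converge in $L^2$ to $\varsigma\Lambda^\tau$. Letting $k\to\infty$ proves (iii).
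\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Process. Appl.} 99, 95--115.
\item Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.
\item Borkovec, M. and Kl\"uppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. \emph{Ann. Appl. Probab.} 11, 1220--1241.
\item Cavaliere, G., Nielsen, H. B., Pedersen, R. S. and Rahbek, A. (2022). Bootstrap inference on the boundary of the parameter space, with application to conditional volatility models. \emph{J. Econometrics} 227, 241--263.
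\item Cline, D. B. H. and Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Ann. Appl. Probab.} 14, 1920--1949.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model. \emph{Quant. Finance} 15, 1293--1314.
\item Francq, C. and Zako\"ian, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Process. Appl.} 117, 1265--1284.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.
\item Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Ann. Statist.} 50, 376--406.
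\item Hillebrand, E. (2005). Neglecting parameter changes in GARCH models. \emph{J. Econometrics} 129, 121--138.
\item Jiang, F., Li, D. and Zhu, K. (2020). Non-standard inference for augmented double autoregressive models with null volatility coefficients. \emph{J. Econometrics} 215, 165--183. arXiv:1905.01798.
\item Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{J. Econometrics} 207, 285--306.
\item Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{J. R. Stat. Soc. Ser. B} 66, 63--78.
\item Ling, S. (2007). A double AR($p$) model: structure and estimation. \emph{Statist. Sinica} 17, 161--175.
\item Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. \emph{Electron. J. Stat.} 7, 1607--1631.
\item Mikosch, T. and St\u aric\u a, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \emph{Rev. Econ. Stat.} 86, 378--390.
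\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. V, \'Ecole Polytechnique.
\item Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Stat.} 7, 3004--3056.
\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser. arXiv:1506.04711.
\end{list}

\end{document}
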